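\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sm}{\setminus}
\newcommand{\sse}{\subseteq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LP}{\mathrm{LP}}

\title{A Truthful $O(r)$-Approximation for Combinatorial Auctions\\ with Hypergraph-$r$ Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A hypergraph-$r$ valuation assigns nonnegative weights to sets of at most $r$ goods, and values a bundle at the total weight of the sets inside it. Abraham, Babaioff, Dughmi, and Roughgarden proposed this class as a model of limited complements. For welfare maximization with $m$ goods they gave an $r$-approximation algorithm and, for constant $r$, a truthful-in-expectation $O(\log^r m)$-approximation mechanism. They asked whether truthful mechanisms can do as well as algorithms.

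We show that they can, up to an absolute constant. For explicitly represented valuations and a public bound $r$ on the rank, we give a randomized, universally truthful, polynomial-time mechanism whose expected welfare is an $\Omega(1/r)$ fraction of the optimum. The mechanism needs no prior, and $r$ may grow with the input. The hidden constant is very large, but is independent of $r$ and of the numbers of goods and bidders. By the known hardness of $r$-dimensional matching, the linear dependence on $r$ cannot be improved unless $\mathrm{NP}\sse\mathrm{BPP}$, even without incentive constraints.
\end{abstract}

\section{Introduction}

A seller has a set $M$ of $m$ indivisible goods and faces a set $N$ of $n$ bidders. Bidder $i$ privately knows its value $v_i(S)$ for each bundle $S\sse M$. The seller wants disjoint bundles $S_1,\ldots,S_n$ of large \emph{welfare} $\sum_i v_i(S_i)$. It must find them in polynomial time, and it must charge payments under which no bidder gains by lying.

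Complements make both tasks harder, because a bidder who loses one good may lose interest in many others. Abraham, Babaioff, Dughmi, and Roughgarden~\cite{ABDR} measure complements by the number of goods that take part in a single synergy. A \emph{hypergraph-$r$ valuation} is given by a list of nonempty \emph{edges} $e\sse M$ with $|e|\le r$ and weights $w_e\ge0$, and is defined by
\begin{equation}\label{eq:def}
v(S)=\sum_{e\sse S}w_e .
\end{equation}
The number $r$ is the \emph{rank}. Singleton edges carry the values of individual goods. A bidder may have many overlapping edges, so the bundles it wants can be arbitrarily large even when $r=2$. Both the edges and the weights are private.

Without incentive constraints, the best polynomial-time ratio for this class is $\Theta(r)$, assuming $\mathrm{NP}\not\sse\mathrm{BPP}$~\cite{ABDR,LST}. The truthful-in-expectation mechanism of~\cite{ABDR} has ratio $O(\log^r m)$, which grows with the number of goods and is exponential in the rank. The second of the three questions posed in that paper is whether incentive compatibility forces any such gap.

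\subsection{Our Results}

We close the gap up to a constant factor.

\begin{theorem}\label{t:main}
There is an absolute constant $C$ such that the following holds. For bidders with hypergraph-$r$ valuations, given as lists of edges with nonnegative rational weights, and with $r$ public, there is a randomized, universally truthful mechanism whose expected welfare is at least $1/(Cr)$ times the optimum of the configuration linear program. The mechanism is individually rational, charges nonnegative payments, and runs in time polynomial in the input size, with an exponent independent of $r$.
\end{theorem}

This strengthens the mechanism of~\cite{ABDR} for general hypergraph valuations in three ways.
\begin{enumerate}
\item The ratio does not depend on $m$. In particular, it is a constant for graph valuations, with no restriction on the graphs.
\item The ratio is linear in $r$. Lee, Svensson, and Thiery~\cite{LST} prove that, for every $\epsilon>0$ and all large $r$, $r$-dimensional matching is hard to approximate within $r/(12+\epsilon)$ unless $\mathrm{NP}\sse\mathrm{BPP}$. That problem is a special case of ours in which each bidder has one edge, so our ratio is optimal up to a constant under the same assumption.
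\item Truthfulness holds for every outcome of the mechanism's coins.
\end{enumerate}
The result is asymptotic. We have not tried to control $C$, and the value that our proof gives is enormous.

The proof distinguishes two kinds of market. Informally, a market is \emph{thick} if a random $1/\mathrm{polylog}(r)$ fraction of the bidders already supports a constant fraction of the fractional optimum, and \emph{thin} otherwise.

In a thick market we can afford many independent samples of bidders. We use them to turn a weak mechanism into a stronger one (Section~\ref{s:thick}). Applying this step recursively removes all dependence on $n$ and $m$, and one more application gives the ratio $O(r)$.

In a thin market, low item prices leave only $\mathrm{polylog}(r)$ interested bidders per good, in expectation. To avoid losing this last factor, we let bidders stake claims in layers and allow a later bidder to take claimed goods at a high bundle price (Section~\ref{s:thin}). An exchangeability argument charges the harm done by each claim to the value of that claim.

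\subsection{Related Work}

The closest work is~\cite{ABDR}, whose mechanism is maximal in distributional range. We know of no published improvement of its bound for prior-free truthful mechanisms, apart from the $O(\sqrt m)$ bounds that hold for all valuations with demand oracles~\cite{LS05,DNS06}. The same paper gives a deterministic truthful approximation scheme when all valuations lie in a known graph with an excluded minor; we do not improve that result. Hypergraph representations with weights of either sign appeared earlier in~\cite{CSS05,CEEM08}.

Ratios linear in $r$ were known in several easier settings. Greedy mechanisms in the style of~\cite{LOS} achieve them for single-minded bidders with bundles of size at most $r$. For maxima of hypergraph-$r$ valuations, Feige et al.~\cite{FFI} give an $(r+1)$-approximation algorithm with demand queries, and an $O(r)$ price of anarchy for simultaneous first-price auctions. For the same class, posted prices give an $O(r)$-approximation when the valuations are drawn independently from known distributions~\cite{FGL,DFKL}.

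For complement-free bidders there is a long line of prior-free mechanisms that learn prices from some bidders and offer them to others~\cite{DNS06,KV12,D16,AS19,AKS21}. The most recent bound that we know for XOS valuations is the $O(\log\log m)$ of Rubinstein and Singla~\cite{RS26}. Our mechanism follows this general plan.

Several of our ingredients come from earlier work. Monotonicity of demand for supermodular objectives is due to Topkis~\cite{Top}. Multiplicative price updates were used by Bartal, Gonen, and Nisan~\cite{BGN} and by Krysta and V\"ocking~\cite{KV12}, from whom we also take the idea of carrying out each tentative purchase with small probability. Our potential arguments are of the multiplicative-weights type~\cite{AHK}. Lemma~\ref{l:load} is akin to the sparsification property of random greedy algorithms~\cite{BFS} and to the sample-and-price analysis of Korula and P\'al~\cite{KP09}. The target bundles of Section~\ref{ss:prep} use the symmetry argument of Kesselheim, Radke, T\"onnis, and V\"ocking~\cite{KRTV}, combined with resampling as in bagging~\cite{Bre}. Pricing goods at a fraction of their contribution to a benchmark allocation follows~\cite{FGL}. Our displacement tariffs are weighted two-bidder VCG payments, and Lemma~\ref{l:smooth} is a discrete form of the envelope theorem~\cite{MS02}.

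\section{Mechanism Design Preliminaries}\label{s:prelim}

Bidders have quasi-linear utilities and report hypergraph-$r$ valuations. A randomized mechanism is \emph{universally truthful} if truthful reporting is a dominant strategy for every outcome of its coins. We assume that coins with rational biases can be tossed exactly.

For a vector $p\in\mathbb{R}_{\ge0}^M$ we write $p(S)=\sum_{j\in S}p_j$. The \emph{marginal value} of good $j$ in $S$ is $\partial_jv(S)=v(S)-v(S\sm\{j\})$, which is zero if $j\notin S$. By~\eqref{eq:def}, $v$ is nondecreasing and supermodular, $\partial_jv(S)$ is nondecreasing in $S$, and
\begin{equation}\label{eq:marg}
\sum_j\partial_jv(S)\le r\,v(S),
\qquad
v(S\sm X)\ge v(S)-\sum_{j\in X}\partial_jv(S).
\end{equation}

\paragraph{Tariffs and demands.}
A \emph{tariff} is a nondecreasing submodular function $\Pi$ on bundles with $\Pi(\emptyset)=0$. Item prices are a special case. The maximizers of the supermodular function $v-\Pi$ are closed under intersection. The smallest one is the \emph{demand} $D(v,\Pi)$. The demand \emph{within} a set of available goods is defined in the same way. Both can be computed in polynomial time by submodular minimization~\cite{Sch}, since a good lies in the demand exactly when forbidding it lowers the maximum.

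In all of our mechanisms, each bidder faces a tariff and a set of available goods, possibly empty, that do not depend on its own report. It receives its demand and pays the tariff. Every such mechanism is universally truthful and individually rational, and its payments are nonnegative.

\begin{lemma}\label{l:demand}
Let $D=D(v,\Pi)$.
\begin{enumerate}
\item[(a)] For every nonempty $Y\sse D$, we have $v(D)-v(D\sm Y)>\Pi(D)-\Pi(D\sm Y)$. Also $\Pi(D)\le v(D)$.
\item[(b)] If $\Pi'$ is a tariff and $\Pi'-\Pi$ is nondecreasing, then the demand $D'$ under $\Pi'$, within any set of available goods, is contained in $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) holds because $D$ is the smallest maximizer. For (b), put $g=v-\Pi$. Supermodularity gives $g(D\cap D')\ge g(D')+g(D)-g(D\cup D')\ge g(D')$. Since $\Pi'-\Pi$ is nondecreasing, $D\cap D'$ is also at least as good as $D'$ under $\Pi'$. Minimality gives $D'=D\cap D'$.
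\end{proof}

\paragraph{The linear program.}
For a set $G$ of bidders and a vector $y\ge0$ of \emph{reserve prices}, let $\LP(G,y)$ be the optimum of
\[
\max\ \sum_{i\in G,\,S}x_{iS}\bigl(v_i(S)-y(S)\bigr)
\quad\text{subject to}\quad
\sum_Sx_{iS}\le1\ \ \forall i,\qquad
\sum_{i,\,S\ni j}x_{iS}\le1\ \ \forall j,\qquad x\ge0 .
\]
An optimal solution uses only pairs with $v_i(S)\ge y(S)$. We write $\LP=\LP(N,0)$; this is at least the optimal welfare.

To solve the program we use the compact form from~\cite{ABDR}. It has variables $x_{ij},t_{ie}\in[0,1]$, constraints $\sum_ix_{ij}\le1$ and $t_{ie}\le x_{ij}$ for $j\in e$, and objective $\sum w_{ie}t_{ie}-\sum y_jx_{ij}$. The two programs have the same optimum: take marginals in one direction, and take the level set $\{j:x_{ij}\ge\theta\}$ with $\theta$ uniform in $(0,1]$ in the other. The \emph{canonical solution} is obtained in this way from an optimal vertex, chosen by a fixed deterministic rule that depends on $G$ only as a set.

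Let $f_s(y)=\E\,\LP(G,y)$, where $G$ is a uniformly random $s$-element subset of $N$. Restricting an optimal solution to $G$ shows that
\begin{equation}\label{eq:f}
\frac sn\,\LP\le f_s(0)\le\LP .
\end{equation}

\paragraph{Parameters.}
We may first assume $r\le m$, and then increase $r$ to a sufficiently large absolute constant if it is smaller. This affects only $C$. \emph{From now on $r$ is sufficiently large.} Put
\[
\ell_0=\lceil\log_2(64r)\rceil,\qquad K_0=80\,\ell_0^{23},\qquad T=\lceil r^{1/3}\rceil,\qquad \delta=\frac1{128r}.
\]
We call a market \emph{padded} if $n$ is a multiple of $128\,rK_0\ell_0T$. For a padded market we write $f=f_{n/K_0}(0)$. The ratio $f/\LP$ measures how thick the market is.

A \emph{level} is an integer $\ell\ge\ell_0$. With a level we always associate the numbers $h=2^{-\ell}$ and $\gamma=64rh\le1$.

\section{Learning Prices by Doubling}\label{s:double}

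Both halves of the mechanism use the process in Figure~\ref{f:double}, which allocates no goods. This section shows that the prices it produces are low, and that few of the remaining bidders demand any one good at these prices.

\begin{figure}[ht]
\hrule\medskip
\textbf{Input}: a population of at most $n$ bidders, a level $\ell$, base prices $b\ge0$, and a sample size $s$.
\begin{enumerate}
\item Start with the surcharge vector $z=0$.
\item For $t=1,\ldots,s$:
\begin{enumerate}
\item Draw a bidder uniformly from those not yet drawn. Let $v_t$ be its valuation and $D_t=D(v_t,b+z)$.
\item For each $j\in D_t$, replace $z_j$ by $2z_j+h\,\partial_jv_t(D_t)$.
\end{enumerate}
\end{enumerate}
In the \emph{damped} version, $\ell$ divides $s$ and the whole vector $z$ is halved after every $s/\ell$ steps.
\caption{\textsf{The doubling process.}\label{f:double}}
\medskip\hrule
\end{figure}

\begin{lemma}\label{l:cost}
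Suppose that $b\ge(1+2rh)y$ for some $y\ge0$. Let $G$ be the set of bidders drawn, and put $g_t=v_t(D_t)-y(D_t)$. In both versions of the process:
\begin{enumerate}
\item[(a)] step $t$ increases $z(M)$ by at most $2g_t$;
\item[(b)] $\sum_tg_t\le10\,\ell\cdot\LP(G,y)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $z$ denote the surcharge just before step $t$. From $v_t(D_t)\ge b(D_t)+z(D_t)$ we get
\[
g_t\ge z(D_t)\qquad\text{and}\qquad g_t\ge\frac{2rh}{1+2rh}\,v_t(D_t)\ge rh\,v_t(D_t).
\]
By~\eqref{eq:marg} the increase is at most $z(D_t)+rh\,v_t(D_t)$, which proves (a).

By duality there are $p\ge0$ and $u\ge0$ with $p(M)+\sum_tu_t=\LP(G,y)$ and $v_t(S)-y(S)\le u_t+p(S)$ for all $t$ and $S$. Put $c_{tj}=\min\{p_j,\partial_jv_t(D_t)\}$. Remove from $D_t$ the goods with $\partial_jv_t(D_t)<p_j$, use~\eqref{eq:marg}, and apply the dual constraint to the remaining set. This gives
\[
g_t\le u_t+\sum_{j\in D_t}c_{tj}.
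\]
The goods with $z_j\ge2p_j$ contribute at most $z(D_t)/2\le g_t/2$ to the last sum.

To bound the other terms, fix $j$ with $p_j>0$ and consider the potential
\[
\Psi_j=\log_2\Bigl(1+\frac{\min\{z_j,5p_j\}}{hp_j}\Bigr)\in[0,\ell+3].
\]
No update decreases $\Psi_j$, and each of the at most $\ell$ halvings decreases it by at most $1$. If $j\in D_t$ and $z_j<2p_j$, then $2z_j+hc_{tj}\le5p_j$, so step $t$ increases $\Psi_j$ by at least
\[
\log_2\Bigl(1+\frac{z_j+hc_{tj}}{z_j+hp_j}\Bigr)\ge\log_2\Bigl(1+\frac{c_{tj}}{p_j}\Bigr)\ge\frac{c_{tj}}{p_j}.
\]
These terms $c_{tj}$ therefore sum to at most $(2\ell+3)p_j$. Hence $\frac12\sum_tg_t\le\sum_tu_t+(2\ell+3)p(M)$, and (b) follows.
\end{proof}

The \emph{load} $\lambda_j$ of good $j$ is the number of undrawn bidders whose demand at the final prices $b+z$ contains $j$.

\begin{lemma}\label{l:load}
In the undamped process with $s\ge1$, every good $j$ and integer $a\ge1$ satisfy
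$\Pr[\lambda_j>16a\ell n/s]\le2^{-a}$. Consequently $\E\lambda_j\le32\ell n/s$.
\end{lemma}
\begin{proof}
Imagine continuing the process until every bidder is drawn. Let $Q$ be the current set of undrawn bidders who demand $j$. Prices only rise, so demands shrink by Lemma~\ref{l:demand}(b). Thus $Q$ shrinks, and each bidder's marginal value for $j$ in its demand never increases. Call a step a \emph{hit} if it draws a member of $Q$.

Fix $x>0$, start from any history with $|Q|\le2x$, and run until $|Q|\le x$. Divide the hits of this period into consecutive blocks of $\ell+1$, the last of which may be incomplete. Let $d$ be the marginal value for $j$ of the bidder drawn at the first hit of a block. Call the block \emph{good} if, at that moment, at least half of the members of $Q$ have marginal value at most $d$ for $j$. The bidder drawn at a hit is uniform in $Q$, so each block is good with conditional probability at least $1/2$.

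After the first hit of a block we have $z_j\ge hd$, and after $\ell$ more we have $z_j\ge d$. By Lemma~\ref{l:demand}(a), all bidders with marginal value at most $d$ have then left $Q$. So no block starts after a good one, and the expected number of hits in the period is at most $2(\ell+1)\le4\ell$. Each step of the period is a hit with conditional probability at least $x/n$. The expected length of the period is therefore at most $4\ell n/x$.

Apply this bound with $x,2x,4x,\ldots$ and sum. From an arbitrary history, the expected time until $|Q|\le x$ is at most $8\ell n/x$. Take $x=16a\ell n/s$. By Markov's inequality, each stretch of $\lfloor s/a\rfloor$ steps ends with $|Q|\le x$ with conditional probability at least $1/2$. The first $s$ steps contain $a$ disjoint stretches, which proves the tail bound. Summing the tail gives the bound on the expectation.
\end{proof}

\section{A Mechanism for Thick Markets}\label{s:thick}

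This section proves the following.

\begin{theorem}\label{t:thick}
For padded markets there is a universally truthful, polynomial-time mechanism with expected welfare at least $\delta f/240$.
\end{theorem}

The construction is recursive. It needs mechanisms that respect reserve prices and sell each good only rarely, so that they can be run many times in succession. Section~\ref{ss:direct} defines such mechanisms and gives a simple one. Section~\ref{ss:amp} shows how to strengthen them, and Section~\ref{ss:rec} sets up the recursion. Until the final proof of this section, $n$ is arbitrary.

\subsection{Sales with Bounded Exposure}\label{ss:direct}

\begin{definition}
A \emph{sale of level $\ell$} takes a market and reserve prices $y\ge0$, allocates disjoint bundles, and has the following properties.
\begin{enumerate}
\item For every outcome of the coins, each bidder buys its demand, within a set of available goods and at item prices at least $y$. Neither the set nor the prices depend on its report.
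\item The sale also outputs a random \emph{exposure} vector $H\in[0,h]^M$ such that, on every input, $\E H_j=\Pr[j\text{ is sold}]$ for all $j$.
\end{enumerate}
The sale has \emph{loss} $\beta$ if, on every input, its expected welfare is at least $(h/\beta)\cdot\LP(N,(1+\gamma)y)$.
\end{definition}

Welfare here is the total value of the bundles sold; the reserves are not subtracted. The sale in Figure~\ref{f:direct} does well when a sample of the bidders has little value.

\begin{figure}[ht]
\hrule\medskip
\textbf{Parameters}: a level $\ell$ and an integer $K\ge4$. Put $s=\lfloor n/K\rfloor$, $L=33\ell^2K$, and $b=(1+3\gamma/4)y$.
\begin{enumerate}
\item Run the undamped doubling process with base $b$ for $s$ steps, obtaining $z$.
\item Give each good a counter, initially $0$. Visit the undrawn bidders in a fixed order. For bidder $i$:
\begin{enumerate}
\item Let $D_i$ be its demand at prices $b+z$ within the unsold goods whose counters are below $L$.
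\item Add $1$ to the counter of each good in $D_i$. With probability $h/L$, sell $D_i$ to $i$ at these prices.
\end{enumerate}
\item Let $H_j$ be $h/L$ times the final counter of $j$.
\end{enumerate}
\caption{\textsf{The direct sale.}\label{f:direct}}
\medskip\hrule
\end{figure}

\begin{proposition}\label{p:direct}
The direct sale is a sale of level $\ell$. Its expected welfare is at least
\[
\frac h{33\ell^2K}\Bigl(\frac12\,\LP(N,(1+\gamma)y)-20\,\ell\,f_s\bigl((1+\gamma/2)y\bigr)\Bigr).
\]
\end{proposition}
\begin{proof}
The offer made to a bidder depends only on the coins, the sample, and earlier bidders. Counters never exceed $L$, and each increment sells the good with probability $h/L$. So this is a sale of level $\ell$, and its expected welfare is $(h/L)\,\E\sum_iv_i(D_i)$.

Since $(1+2rh)(1+\gamma/2)\le1+3\gamma/4$, Lemma~\ref{l:cost} gives $\E z(M)\le20\ell f_s((1+\gamma/2)y)$. Let $Z$ be the set of goods that are eventually sold or have load $\lambda_j\ge L$. If $s\ge1$ then $n/s\le2K$, so Lemma~\ref{l:load} with $a=\ell$ gives $\Pr[\lambda_j\ge L]\le h$. If $s=0$ then $\lambda_j\le n<L$. In both cases $\Pr[j\in Z]\le2h$. By Lemma~\ref{l:demand}(b) a counter never exceeds the load, so goods outside $Z$ are available to every undrawn bidder. For such a bidder and any bundle $S$,
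\begin{equation}\label{eq:dev}
v_i(D_i)\ge v_i(S)-b(S)-\sum_{j\in Z}\partial_jv_i(S)-z(S).
\end{equation}

Let $x$ be optimal for $\LP(N,(1+\gamma)y)$. Put $W=\sum x_{iS}v_i(S)$ and $U=\sum x_{iS}(v_i(S)-b(S))$. On the support of $x$ we have $v_i(S)\ge(1+\gamma)y(S)$, and hence $v_i(S)-b(S)\ge\gamma v_i(S)/8=8rh\,v_i(S)$. Thus $2rhW\le U/4$. Each bidder is drawn with probability at most $1/4$. Weighting~\eqref{eq:dev} by $x_{iS}$ and summing over the undrawn bidders gives
\[
\E\sum_iv_i(D_i)\ge\frac34U-2rhW-\E z(M)\ge\frac U2-\E z(M).
\]
Finally, $U\ge\LP(N,(1+\gamma)y)$.
\end{proof}

\subsection{Amplifying a Sale}\label{ss:amp}

Repeating a weak sale on new bidders collects more welfare, but also accumulates exposure. The amplifier in Figure~\ref{f:amp} controls the exposure in two stages. At first it raises the reserve of a good as the good is exposed. Once the surcharge passes a threshold learned from samples, it makes $B$ groups of bidders compete for a single copy of the good, while only one group really buys. This divides further exposure by $B$. Little is lost, because few groups value the good above its threshold.

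The amplifier of level $\ell$ calls a sale of level $\ell'=\ell+\lceil\log_2(5\ell)\rceil$. The numbers associated with $\ell'$ satisfy
\[
\frac h{10\ell}\le h'\le\frac h{5\ell},\qquad \gamma'\le\frac\gamma4 .
\]
A \emph{group} is a uniformly random $s$-element subset of $N$. All groups are drawn independently, so they may overlap. For a group $G$, let $x^G$ be the canonical solution of $\LP(G,(1+\gamma/2)y)$, and let
\[
q^G_j=\sum_{i,S}x^G_{iS}\,\partial_jv_i(S).
\]

\begin{figure}[ht]
\hrule\medskip
\textbf{Parameters}: a level $\ell$, an integer $1\le B\le2^\ell$, and a sale of level $\ell'$, called the subroutine.\\
Put $s=\lfloor n/(20\ell B^2)\rfloor$. If $s=0$, sell nothing and output $H=0$.
\begin{enumerate}
\item Draw $B$ groups. Let $\tau_j$ be the largest value of $q^G_j$ among them, and set $z=h^2\tau$.
\item Run $\ell B$ rounds, halving $z$ after every $B$ rounds. In round $t$:
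\begin{enumerate}
\item Call good $j$ \emph{shared} if $z_j\ge\tau_j$, and \emph{replicated} otherwise.
\item Draw groups $G_1,\ldots,G_B$. A member of $G_g$ is \emph{fresh} if it belongs to no other group drawn so far, including those of this round and of Step 1.
\item Form an auxiliary market on the fresh bidders. Each unsold replicated good has one copy for each group. Each unsold shared good has one copy, common to all groups. A bidder values its group's copies as it values the originals, and has no value for other copies. Every copy of $j$ has reserve $y_j+z_j$.
\item Run the subroutine on this market. Choose $g\in\{1,\ldots,B\}$ uniformly, and carry out only the purchases and payments of the bidders in $G_g$, using the original goods.
\item Let $H^t_j$ be $1/B$ times the total exposure of the copies of $j$. If $j$ is replicated, multiply $z_j$ by $1+H^t_j/h'$.
\end{enumerate}
\item Output $H=\sum_tH^t$.
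\end{enumerate}
\caption{\textsf{The amplifier.}\label{f:amp}}
\medskip\hrule
\end{figure}

\begin{proposition}\label{p:amp}
Suppose that the subroutine is a sale of level $\ell'$ with loss $\beta$ on markets with fewer than $n$ bidders. Then the amplifier is a sale of level $\ell$, with expected welfare at least
\[
\frac h{240}\cdot\min\Bigl\{1,\frac B{\ell\beta}\Bigr\}\cdot f_s\bigl((1+\gamma/2)y\bigr).
\]
\end{proposition}
\begin{proof}
Assume $s\ge1$. Each auxiliary market has at most $Bs<n$ bidders, and its valuations have rank at most $r$.

\emph{The amplifier is a sale.} The report of a fresh bidder is not used before its round, and the bidder takes no part in later rounds. Its auxiliary demand contains only its own group's copies, by Lemma~\ref{l:demand}(a). So the first property is inherited from the subroutine. The bundles sold are disjoint, since each group has one copy of each unsold good. Each auxiliary purchase is carried out with probability $1/B$. Hence, conditional on the earlier rounds and Step 1,
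\begin{equation}\label{eq:unbiased}
\E H^t_j=\Pr[j\text{ is sold in round }t].
\end{equation}

The rounds in which $j$ is shared contribute at most $\ell B\cdot h'/B=\ell h'$ to $H_j$. If $\tau_j=0$, these are all the rounds. Otherwise $z_j$ starts at $2^{-2\ell}\tau_j$ and is halved $\ell$ times. It never exceeds $2\tau_j$, because it grows only when it is below $\tau_j$ and $H^t_j\le h'$. Since $1+x\ge2^x$ on $[0,1]$, the rounds in which $j$ is replicated contribute at most $(3\ell+1)h'$. Thus $H_j\le(4\ell+1)h'\le h$.

\emph{The benchmark.} For a random group $G$ put
\[
W=\E\sum_{i,S}x^G_{iS}v_i(S),\qquad
U=\E\sum_{i,S}x^G_{iS}\bigl(v_i(S)-(1+\gamma/4)y(S)\bigr).
\]
Then $U\ge f_s((1+\gamma/2)y)$ and $\E q^G(M)\le rW$. On the support of $x^G$ we have $v_i(S)\ge(1+\gamma/2)y(S)$, so $v_i(S)-(1+\gamma/4)y(S)\ge\gamma v_i(S)/6$. In particular, all terms of $U$ are nonnegative, and
\begin{equation}\label{eq:slack}
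rhW\le U/10 .
\end{equation}

\emph{The surcharges.} Let $A_t$ be the expected welfare of round $t$, let $A=\sum_tA_t$, and let $z^t$ be the surcharge at the start of round $t$. Initially $\E z^1(M)\le h^2BrW\le U/10$. Buyers pay at least $z^t$ and have nonnegative utility, so~\eqref{eq:unbiased} gives $\E\sum_jz^t_jH^t_j\le A_t$. The updates therefore add at most $A/h'$ to $z(M)$ in expectation.

Let $Z_c$ be the value of $z(M)$ just before the $c$th halving. The halvings remove $\sum_cZ_c/2$ in total, which is at most the initial value plus all additions. Also $z^t(M)\le Z_c$ in each of the $B$ rounds leading up to that halving. Hence
\begin{equation}\label{eq:avg}
\frac1{\ell B}\sum_t\E z^t(M)\le\frac2\ell\Bigl(\frac U{10}+\frac A{h'}\Bigr)\le\frac U{5\ell}+\frac{20A}h .
\end{equation}

\emph{The auxiliary market.} We build a fractional solution for round $t$ and evaluate it at the reserves $(1+\gamma')(y+z^t)\le(1+\gamma/4)y+2z^t$. For each group $G$ of the round, start from $x^G$. At reserves $(1+\gamma/4)y$ its expected objective value is $U$. Make the following deletions. By~\eqref{eq:marg}, deleting a good $j$ from all bundles costs at most $q^G_j$.
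\begin{enumerate}
\item Delete the bidders who are not fresh. There are at most $2\ell B^2$ groups in all. Given $G$, each member is therefore deleted with probability at most $2\ell B^2s/n\le1/10$. The expected cost is at most $U/10$.
\item Delete the goods already sold. Each has been sold with probability at most $h$, independently of $G$. The expected cost is at most $rhW$.
\item Delete each shared good with $q^G_j\le\tau_j$. As $\tau_j\le z^t_j$ for these goods, the cost is at most $z^t(M)$.
\item Delete each good $j$ for which at least $\ell$ other groups $G'$ of the round have $q^{G'}_j>\tau_j$. This event is independent of $G$. Consider the values $q^{G'}_j$ of the $B-1$ other groups and the $B$ groups of Step 1, and rank these i.i.d.\ values with random tie-breaking. The event requires the top $\ell$ to come from the former groups, which has probability at most $2^{-\ell}=h$. The expected cost is at most $rhW$.
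\end{enumerate}
The additional reserves $2z^t$ cost at most $2z^t(M)$. Each shared good is now used by at most $\ell$ groups, so the union of the $B$ solutions is feasible after division by $\ell$. By~\eqref{eq:slack}, its expected objective value is at least $(B/\ell)(0.7U-3\,\E z^t(M))$.

The amplifier keeps a $1/B$ fraction of the subroutine's welfare in expectation, so
\[
A_t\ge\frac{h'}{\ell\beta}\bigl(0.7U-3\,\E z^t(M)\bigr).
\]
Summing over $t$ and using~\eqref{eq:avg} gives $A\ge(Bh'/\beta)(U/2-60A/h)$. Thus either $A\ge hU/240$, or $A\ge Bh'U/(4\beta)\ge BhU/(40\ell\beta)$.
\end{proof}

\subsection{The Recursion}\label{ss:rec}

The quantity that hurts the direct sale is the one that helps the amplifier. We can therefore mix the two and use the mixture as its own subroutine.

\begin{proposition}\label{p:rec}
For every level $\ell$ there is a sale $\mathcal S_\ell$ of level $\ell$ with loss $\ell^{10}$. Its running time is polynomial in $\ell$ and the input size.
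\end{proposition}
\begin{proof}
The sale $\mathcal S_\ell$ tosses a fair coin. On heads it runs the direct sale with $K=20\ell^7$. On tails it runs the amplifier with $B=\ell^3$ and subroutine $\mathcal S_{\ell'}$. Both use $s=\lfloor n/(20\ell^7)\rfloor$.

We argue by induction on $n$, for all levels at once. By Propositions~\ref{p:direct} and~\ref{p:amp}, $\mathcal S_\ell$ is a sale of level $\ell$. Put $\Phi=\LP(N,(1+\gamma)y)$ and $\phi=f_s((1+\gamma/2)y)$. Suppose first that $\phi\le\Phi/(80\ell)$; this includes the base case $s=0$. Then the direct sale contributes expected welfare at least
\[
\frac12\cdot\frac h{660\,\ell^9}\cdot\frac\Phi4=\frac{h\Phi}{5280\,\ell^9}.
\]
Otherwise we use the amplifier. By induction its subroutine has loss $(\ell')^{10}\le2\ell^{10}$, so it contributes at least
\[
\frac12\cdot\frac h{240}\cdot\frac1{2\ell^8}\cdot\frac\Phi{80\ell}=\frac{h\Phi}{76800\,\ell^9}.
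\]
Both bounds are at least $h\Phi/\ell^{10}$, since $\ell\ge\ell_0$ is large.

For the running time, an invocation with $s\ge1$ makes at most $\ell B\le n$ calls, each with at most $n/(20\ell B)$ bidders and $Bm$ goods. The total number of bidders thus falls by a factor of at least $20$ from one depth to the next. There are $O(\log n)$ depths and $O(n)$ calls in all. Along any branch, the number of goods and the number $2^\ell$ grow by smaller factors than the factor by which this bound on the bidders falls. So every call has at most $nm$ goods and level at most $\ell+\log_2n$.

All numbers have polynomial length. Edge weights never change, and canonical solutions come from vertices of polytopes that do not depend on the reserves. All exposures have a common denominator, namely the product of the parameters $2^\ell$, $B$, and $L$ over all depths. A surcharge of the amplifier is a product of polynomially many such numbers, and a reserve gains one surcharge per depth.
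\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thick}]
Run the amplifier with $y=0$, level $\ell=\ell_0$, $B=2\ell^{11}\le2^\ell$, and subroutine $\mathcal S_{\ell'}$. Then $20\ell B^2=K_0$, so $s=n/K_0$. The subroutine has loss $\beta\le2\ell^{10}=B/\ell$. By Proposition~\ref{p:amp}, the expected welfare is at least $hf/240\ge\delta f/240$.
\end{proof}

\section{A Mechanism for Thin Markets}\label{s:thin}

This section gives the complementary guarantee.

\begin{theorem}\label{t:thin}
For padded markets there is a universally truthful, polynomial-time mechanism with expected welfare at least $\delta\,(\LP/5-480f)$.
\end{theorem}

Throughout the section,
\[
\ell=\ell_0,\qquad s=\frac n{K_0},\qquad u=\frac n8,\qquad k=\frac n{8T},\qquad \kappa=\frac{\delta n}k,\qquad \Lambda=1280\,\ell^3K_0^2 .
\]
Note that $\Lambda$ is polylogarithmic in $r$. We put the bidders in uniformly random order and set aside the following disjoint blocks of positions:
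\begin{itemize}
\item two \emph{screening blocks}, of sizes $s$ and $s/\ell$;
\item a \emph{reference block}, of size $2u$;
\item for each $t=1,\ldots,T$, a \emph{pricing block} of size $2k$ and a \emph{layer} of $\delta n/T$ \emph{buyers}.
\end{itemize}
These sizes are integers and sum to less than $n$. Only buyers can receive goods. Subscripts now denote positions, so $v_i$ is the random valuation in position $i$.

Section~\ref{ss:prep} constructs prices and benchmark bundles from the screening and reference blocks. Section~\ref{ss:mech} describes the mechanism, and Section~\ref{ss:anal} bounds its welfare.

\subsection{Screening Prices and Target Bundles}\label{ss:prep}

Run the damped doubling process with base $0$ on the first screening block, and let $p^0$ be the surcharge just before a uniformly random step. Then run the undamped process with base $p^0$ on the second screening block, and let $p$ be $p^0$ plus the final surcharge. For a position $i$ outside these two blocks, call $\bar D_i=D(v_i,p)$ its \emph{envelope}.

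\begin{lemma}\label{l:screen}
For distinct positions $i,i'$ outside the screening blocks,
\[
\E\,p(M)\le60f,\qquad
\E\,v_i(\bar D_i)\le\frac{\Lambda\,\LP}n,\qquad
\E\sum_{j\in\bar D_i}\partial_jv_{i'}(\bar D_{i'})\le\frac{\Lambda r\,\LP}{n^2}.
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{l:cost} with $y=0$, the updates of the first run add at most $20\ell f$ to $z(M)$ in expectation. The values of $z(M)$ just before the $\ell$ halvings sum to at most twice the total added. Their average is at least the average of $z(M)$ over the steps, so $\E\,p^0(M)\le40f$.

Let $\omega=\E\,v_i(D(v_i,p^0))$ for a position $i$ outside the first block. Given the first $t-1$ bidders, positions $i$ and $t$ have the same distribution. Lemma~\ref{l:cost}(b) therefore gives
\[
\omega=\frac1s\sum_{t=1}^s\E\,v_t(D_t)\le\frac{10\ell f}s\le\frac{10\ell K_0\,\LP}n .
\]
All later prices are at least $p^0$, so all later demands are contained in the demands at $p^0$. This proves the second bound. With Lemma~\ref{l:cost}(a), it also shows that the second run adds at most $(s/\ell)\cdot2\omega\le20f$ in expectation, which proves the first bound.

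For the third, sum the quantity $\sum_{j\in\bar D_i}\partial_jv_{i'}(\bar D_{i'})$ over all ordered pairs of distinct positions outside the screening blocks. The result is at most
\[
\sum_j\lambda_j\sum_{i'\text{ outside the first block}}\partial_jv_{i'}\bigl(D(v_{i'},p^0)\bigr),
\]
where $\lambda_j$ is the load after the second run. Condition on the first block and $p^0$. This fixes the inner sum, and Lemma~\ref{l:load} bounds the conditional expectation of $\lambda_j$ by $32\ell^2K_0$. By~\eqref{eq:marg}, the display has expectation at most $32\ell^2K_0\cdot rn\omega$. There are at least $n^2/4$ pairs, all with the same expectation, and the third bound follows.
\end{proof}

Next we give each position $i$ outside the screening and reference blocks a \emph{target bundle} $O_i$. Choose a uniformly random set $I_i$ of $u$ reference positions. Compute the canonical solution $x$, with zero reserves, for the bidders in $I_i\cup\{i\}$. Let $O_i=S$ with probability $x_{iS}$, and let $O_i=\emptyset$ with the remaining probability. Different positions use independent coins. Define the vector $q_i$ by $q_{ij}=\partial_jv_i(O_i)$.

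The mechanism computes targets only for the pricing blocks. The targets of buyers appear only in the analysis. We will use the following symmetry: given the screening blocks, $p$, and the reference block, the pairs $(v_i,O_i)$ in the remaining positions are exchangeable.

\begin{lemma}\label{l:target}
Let $\nu=\E\,v_i(O_i)$. For distinct positions $i,a$ that have targets,
\[
\nu\ge\frac{\LP}n,\qquad \E\,p(O_i)\le\frac{480f}n,\qquad \E\,q_a(O_i)\le\frac{16r\nu}n .
\]
\end{lemma}
\begin{proof}
The bidders in $I_i\cup\{i\}$ form a uniformly random $(u+1)$-set, and position $i$ holds a uniformly random member of it. So $\nu=f_{u+1}(0)/(u+1)\ge\LP/n$ by~\eqref{eq:f}. The member in position $i$ is still uniform if we also condition on the screening blocks and $p$. The canonical solution uses each good at most once in total, so $\Pr[j\in O_i\mid p]\le1/(u+1)\le8/n$. Lemma~\ref{l:screen} now gives the second bound.

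For the third, condition on $I_a$, on the bidders in the positions $I_a\cup\{a\}$, and on $O_a$. This fixes $q_a$, while $\xi=|I_i\sm I_a|$ remains hypergeometric. Condition further on $I_i$ and on the \emph{set} of bidders in the $\xi+1$ positions $(I_i\sm I_a)\cup\{i\}$. This fixes the canonical solution that defines $O_i$, and position $i$ holds a uniformly random one of those $\xi+1$ bidders. So $j\in O_i$ has conditional probability at most $1/(\xi+1)$. By Vandermonde's identity,
\[
\E\frac1{\xi+1}
=\frac{\sum_{c=0}^u\binom{u+1}{c+1}\binom u{u-c}}{(u+1)\binom{2u}u}
=\frac{2u+1}{(u+1)^2}\le\frac{16}n .
\]
Hence $\E\,q_a(O_i)\le(16/n)\,\E\,q_a(M)\le16r\nu/n$.
\end{proof}

\subsection{Description of the Mechanism}\label{ss:mech}

For a bidder $i$ and a bundle $S$, the \emph{displacement tariff} is
\[
\pi_{i,S}(X)=v_i(S)-v_i(S\sm X).
\]
It is the total weight of $i$'s edges that lie in $S$ and meet $X$. It is thus a coverage function, and in particular a tariff.

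The mechanism appears in Figure~\ref{f:layer}. Buyers first make tentative claims, layer by layer. A buyer may claim goods that an earlier buyer has claimed, at $T$ times the value it displaces. Pricing block $t$ adds item prices for layer $t$, which discourage claims that are worth little compared with the obstruction they cause. A final correction to the tariffs makes the purchases disjoint.

\begin{figure}[ht]
\hrule\medskip
\textbf{Input}: reported hypergraph-$r$ valuations of a padded market.
\begin{enumerate}
\item Order the bidders at random. Compute $p$, the envelopes of the buyers, and the vectors $q_a$ of the pricing blocks.
\item For $t=1,\ldots,T$:
\begin{enumerate}
\item Choose $d_t$ uniformly from $\{k,\ldots,2k-1\}$. Let $Y_t$ be $\kappa$ times the sum of the vectors $q_a$ over the first $d_t$ positions of pricing block $t$.
\item For each buyer $i$ in layer $t$, choose $\mu_i$ uniformly from $\{(T+c)/(2T):c=1,\ldots,T\}$. Define its \emph{claim} $C_i=D(v_i,\Pi_i/\mu_i)$, where
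\[
\Pi_i=p+Y_t+T\sum_{i'\text{ in earlier layers}}\pi_{i',C_{i'}} .
\]
\end{enumerate}
\item For each buyer $i$, let
\[
\Theta_i=\sum_{i'\ne i\text{ in the same layer}}\pi_{i',\bar D_{i'}}+\frac1T\sum_{i'\text{ in later layers}}\pi_{i',\bar D_{i'}} .
\]
Sell to $i$ its demand $F_i$ under the tariff $(\Pi_i+\Theta_i)/\mu_i$.
\end{enumerate}
All choices of $d_t$ and $\mu_i$ are independent of each other and of Step 1.
\caption{\textsf{The layered mechanism.}\label{f:layer}}
\medskip\hrule
\end{figure}

Since $1/2\le\mu_i\le1$, Lemma~\ref{l:demand}(b) gives
\begin{equation}\label{eq:nest}
F_i\sse C_i\sse\bar D_i .
\end{equation}

\begin{proposition}\label{p:feas}
The layered mechanism is universally truthful, runs in polynomial time, and sells disjoint bundles.
\end{proposition}
\begin{proof}
Fix the coins. The tariff $\Pi_i$ depends only on the reports of non-buyers and of earlier layers. The tariff $\Theta_i$ depends only on the valuations and envelopes of other buyers, and an envelope depends only on its owner's report and on $p$. So the final tariff of $i$ does not depend on $i$'s report. This is why $\Theta_i$ uses envelopes: the claims of later buyers do depend on that report. The computation consists of polynomially many linear programs and demand computations.

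Suppose that $X=F_i\cap F_{i'}$ is nonempty for two buyers, where the layer of $i'$ is not later than that of $i$. Let $\alpha=1$ if they are in the same layer, and $\alpha=T$ otherwise. By~\eqref{eq:nest}, the final tariff of $i$ is $\alpha\,\pi_{i',S}$ plus a nondecreasing function, for some $S\supseteq F_{i'}$. Lemma~\ref{l:demand}(a) gives
\[
v_i(F_i)-v_i(F_i\sm X)
>\alpha\bigl[v_{i'}((S\sm F_i)\cup X)-v_{i'}(S\sm F_i)\bigr]
\ge\alpha\bigl[v_{i'}(F_{i'})-v_{i'}(F_{i'}\sm X)\bigr].
\]
The last step uses supermodularity and $F_{i'}\sm X\sse S\sm F_i$. The final tariff of $i'$ is $\alpha^{-1}\pi_{i,\bar D_i}$ plus a nondecreasing function. The same argument then gives the opposite strict inequality, a contradiction.
\end{proof}

\subsection{Analysis of the Welfare}\label{ss:anal}

Let $A=\E\sum_iv_i(C_i)$, where the sum is over all $\delta n$ buyers. We show that $A$ is large, and then that the purchases retain most of it.

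Consider a buyer $i$ that tries to obtain its target, and a buyer $i'$ in an earlier layer. Let
\[
X_{ii'}=D\bigl(v_{i'},(\Pi_{i'}+\kappa q_i)/\mu_{i'}\bigr)\sse C_{i'} .
\]
This is the claim that $i'$ would have made had $i$ also contributed to its item prices. We will let $i$ concede the goods of $X_{ii'}$ and pay to displace the rest. The next lemma bounds both costs.

\begin{lemma}\label{l:swap}
If $i'$ is in an earlier layer than $i$, then
\[
\E\,q_i(X_{ii'})\le\frac{\E\,v_{i'}(C_{i'})}{\delta n}
\qquad\text{and}\qquad
\E\bigl[v_{i'}(C_{i'})-v_{i'}(X_{ii'})\bigr]\le\frac{\Lambda\,\LP}{nk}.
\]
\end{lemma}
\begin{proof}
Let $i'$ be in layer $t$, and let $a_1,\ldots,a_{2k}$ be the positions of pricing block $t$. Put $Y^{d}=\kappa(q_{a_1}+\cdots+q_{a_d})$, and let $C^{d}$ be the claim of $i'$ with $Y^{d}$ in place of $Y_t$. These sets do not depend on $d_t$. They are contained in $\bar D_{i'}$ and shrink as $d$ grows.

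Condition on $d_t=d$. The claim $C^d$ uses neither position $i$ nor position $a_{d+1}$. Exchanging these two positions shows that $(v_{i'},C_{i'},q_i,X_{ii'})$ has the same distribution as $(v_{i'},C^d,q_{a_{d+1}},C^{d+1})$.

Earlier layers do not use pricing block $t$, so $C^{d+1}$ depends symmetrically on the positions $a_1,\ldots,a_{d+1}$. Also $Y^{d+1}(C^{d+1})\le v_{i'}(C^{d+1})$ by Lemma~\ref{l:demand}(a). Therefore
\[
\E\,q_{a_{d+1}}(C^{d+1})=\frac{\E\,Y^{d+1}(C^{d+1})}{\kappa(d+1)}\le\frac{\E\,v_{i'}(C^d)}{\kappa k}.
\]
Since $\kappa k=\delta n$, averaging over $d$ proves the first bound. For the second, the average over $d$ telescopes:
\[
\frac1k\sum_{d=k}^{2k-1}\E\bigl[v_{i'}(C^d)-v_{i'}(C^{d+1})\bigr]\le\frac{\E\,v_{i'}(\bar D_{i'})}k .
\]
Now apply Lemma~\ref{l:screen}.
\end{proof}

\begin{lemma}\label{l:claims}
$A\ge\delta\bigl((\tfrac14-8T^2\delta\Lambda)\,\LP-480f\bigr)$.
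\end{lemma}
\begin{proof}
Fix a buyer $i$ in layer $t$. Unions and sums over $i'$ below range over the buyers of earlier layers. Let $S=O_i\sm\bigcup_{i'}X_{ii'}$. As $C_i$ is a demand and $1/\mu_i\le2$, we have $v_i(C_i)\ge v_i(S)-2\Pi_i(S)$. By~\eqref{eq:marg}, $v_i(S)\ge v_i(O_i)-\sum_{i'}q_i(X_{ii'})$. Since $X_{ii'}\sse C_{i'}\sm S$, we also have $\pi_{i',C_{i'}}(S)\le v_{i'}(C_{i'})-v_{i'}(X_{ii'})$. Together these give
\[
v_i(C_i)\ge v_i(O_i)-2p(O_i)-2Y_t(O_i)-\sum_{i'}q_i(X_{ii'})-2T\sum_{i'}\bigl[v_{i'}(C_{i'})-v_{i'}(X_{ii'})\bigr].
\]

By Lemma~\ref{l:target}, $\E\,Y_t(O_i)\le2k\kappa\cdot16r\nu/n=32\delta r\nu=\nu/4$. By Lemma~\ref{l:swap}, the first sum has expectation at most $A/(\delta n)$. The last term, including its factor $2T$, has expectation at most $2T\cdot\delta n\cdot\Lambda\,\LP/(nk)=16T^2\delta\Lambda\,\LP/n$. Using Lemma~\ref{l:target} again,
\[
\E\,v_i(C_i)\ge\frac{\LP}{2n}-\frac{960f}n-\frac A{\delta n}-\frac{16T^2\delta\Lambda\,\LP}n .
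\]
Summing over the $\delta n$ buyers gives $2A\ge\delta(\LP/2-960f-16T^2\delta\Lambda\,\LP)$.
\end{proof}

The correction $\Theta_i$ is small on average. A buyer that is nearly indifferent could still respond by dropping its whole claim. The random multiplier $\mu_i$ limits the expected loss from such responses.

\begin{lemma}\label{l:smooth}
$\E\sum_iv_i(F_i)\ge A-2\delta\Lambda\,\LP/T$.
\end{lemma}
\begin{proof}
Fix a buyer $i$ and condition on all randomness except $\mu_i$. This fixes $v_i$, $\Pi_i$, $\Theta_i$, and $\bar D_i$. For $c=0,\ldots,T$, let $C(c)$ and $F(c)$ be the claim and the purchase under the multiplier $\mu=(T+c)/(2T)$. Let $\varphi(c)$ be the maximum of $\mu v_i-\Pi_i$, and let $\psi(c)$ be the maximum of $\mu v_i-\Pi_i-\Theta_i$. These maxima are attained by $C(c)$ and $F(c)$. Evaluating each maximizer at the neighboring multiplier gives, for $c\ge1$,
\[
\psi(c)-\psi(c-1)\le\frac{v_i(F(c))}{2T},\qquad
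\varphi(c)-\varphi(c-1)\ge\frac{v_i(C(c-1))}{2T}.
\]
Moreover $\psi(0)\le\varphi(0)$, and $\psi(T)\ge\varphi(T)-\Theta_i(\bar D_i)$ because $C(T)\sse\bar D_i$. Summing over $c$,
\[
\frac1T\sum_{c=1}^Tv_i(F(c))
\ge\frac1T\sum_{c=0}^{T-1}v_i(C(c))-2\Theta_i(\bar D_i)
\ge\frac1T\sum_{c=1}^Tv_i(C(c))-\frac{v_i(\bar D_i)}T-2\Theta_i(\bar D_i).
\]

The coefficients in the definition of $\Theta_i$ sum to at most $2\delta n/T$. By~\eqref{eq:marg} and Lemma~\ref{l:screen}, each term satisfies $\E\,\pi_{i',\bar D_{i'}}(\bar D_i)\le\Lambda r\,\LP/n^2$. Taking expectations,
\[
\E\,v_i(F_i)\ge\E\,v_i(C_i)-(1+4\delta r)\frac{\Lambda\,\LP}{nT}.
\]
Since $4\delta r\le1$, summing over the buyers proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thin}]
Proposition~\ref{p:feas} gives truthfulness, feasibility, and the running time. By Lemmas~\ref{l:claims} and~\ref{l:smooth}, the expected welfare is at least
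\[
\delta\Bigl(\Bigl(\frac14-8T^2\delta\Lambda-\frac{2\Lambda}T\Bigr)\LP-480f\Bigr).
\]
Both $T^2\delta$ and $1/T$ are $O(r^{-1/3})$, while $\Lambda$ is polylogarithmic in $r$. As $r$ is large, the coefficient of $\LP$ is at least $1/5$.
\end{proof}

\section{The Truthful Approximation Mechanism}

It remains to combine the two mechanisms. We do not need to know which kind of market we face.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Pad the market with bidders whose valuations are zero. This adds polynomially many bidders and leaves $\LP$ unchanged, and the new bidders never demand anything. Toss a fair coin, and run the mechanism of Theorem~\ref{t:thick} or that of Theorem~\ref{t:thin} accordingly. In either case each bidder buys its demand from an offer that does not depend on its report. The mixture is therefore universally truthful and individually rational, charges nonnegative payments, and runs in polynomial time.

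If $f\ge\LP/4800$, the first mechanism has expected welfare at least $\delta\,\LP/(240\cdot4800)$. Otherwise the second has expected welfare at least $\delta\,\LP/10$. Welfare is never negative and $\delta=1/(128r)$, so the mixture has expected welfare $\Omega(\LP/r)$. Raising $r$ to an absolute constant in Section~\ref{s:prelim} costs only another constant factor.
\end{proof}

\end{document}
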